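\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof that the market share exchange rule is stable in transport choice games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Transport operators that set prices together must agree on how to divide their profit. Schlicher and Lurkin model this as a cooperative game with multinomial logit demand and a common positive price sensitivity, in which a coalition must preserve its total market share while outsiders keep their prices. Their main theorem states that the market share exchange rule always yields a core allocation. We give a short, self-contained proof of this theorem. It applies the inequality $e^t\geq 1+t$ once per operator and adds up the results. It needs no optimality theorem from nonlinear programming and no formula for the worth of a proper coalition. The same argument recovers the optimal prices and the coalitional values, and it gives a core allocation when every operator has its own positive price sensitivity.}
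\end{abstract}

\begin{keyword}
cooperative game, core, multinomial logit, collaborative pricing, competitive payoffs
\end{keyword}

\end{frontmatter}

\section{Introduction}

Operators of shared bikes and scooters can often earn more by coordinating their fares. Competition law leaves little room for such agreements, and one of its concerns is the combined market share of the participants. If that share is held fixed, the gain from coordination comes from moving travelers between operators. An operator that gives up travelers may then earn less than before, and it will only take part if it is paid for them.

\citet{SL} capture this problem in the transport choice (TC) game, in which travelers follow a multinomial logit (MNL) model. They propose the market share exchange (MSE) rule, under which operators buy and sell market share at one common price. Their main result (Theorem 3 of that paper) is that the resulting allocation always lies in the core, so that no group of operators gains by leaving.

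Their proof, which is the only one we know of, has three stages. It first solves the pricing problem of the grand coalition, by computing the Lagrangian dual function and invoking a sufficient condition for optimality. It then derives a logarithmic formula for the worth of every coalition. Finally, it compares this formula with the MSE payoffs through a separate logarithmic inequality.

We show that a single estimate can replace these stages. To see that a coalition cannot improve on its payoff, one does not have to find its best prices. It is enough to bound its profit at arbitrary feasible prices, and the inequality $e^t\geq 1+t$ does so operator by operator. The bounds add up to the MSE payoff of the coalition, and the grand coalition can attain them. Stability, efficiency and the optimality of the collaborative prices thus follow together.

Section \ref{sec:lit} reviews the work on which we build, and Section \ref{sec:prelim} recalls the logit model and the core. Sections \ref{sec:situations} and \ref{sec:game} describe TC situations and TC games. The main theorem appears in Section \ref{sec:rule}. Section \ref{sec:ext} treats operator-specific price sensitivities, and Section \ref{sec:concl} concludes. Each theorem is followed by the idea of its proof, and Appendix A contains the full proofs.

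\section{Related literature}\label{sec:lit}

\subsection{Choice-based pricing}

Profit under MNL demand need not be concave in prices \citep{HM}, but it is concave in market shares, even when price sensitivities differ across products \citep{LH}. The form of optimal prices is also well understood. With a common price sensitivity, all products carry the same markup over cost, as \citet{ZRT} show for unconstrained pricing under any generalized extreme value model. With different sensitivities, \citet{GW} show that the common quantity is the adjusted markup, which is the markup minus the reciprocal of the sensitivity. The prices in Sections \ref{sec:situations} and \ref{sec:ext} have these two known forms, and the adjusted markup serves as the price of market share.

\subsection{Cooperative game theory}

A classical way to obtain a core allocation is to put a price on the shared resources and let the players trade. Competitive payoffs lie in the core of a market game \citep{SS69,SS75}, and dual prices give core allocations in linear production games \citep{Owen}. For games arising from nonlinear programs, see \citet{KZ} and the overview in \citet{Du}. Closer to our setting, \citet{WSM} study the trade of vaccine doses at a market price, and \citet{BOS} recognize a game in which firms trade demand as a market game.

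Our proof is an instance of this pricing idea. \citet{SL} note the resemblance to market games themselves, but they do not pursue it, because logit shares cannot be zero. To take that route, one would change variables from prices to shares, extend the profit functions to zero shares, check concavity and compute the competitive equilibrium. By estimating profits directly in terms of prices, we need none of these steps and no theorem on market games.

The analytic ingredient is not new either. Summing a tangent-line bound over two distributions of equal mass is the textbook proof of Gibbs' inequality. The bound also occurs twice in \citet{SL}. Their Lemma 1 is equivalent to $e^t\geq 1+t$, and the one-variable Lagrangian subproblem in the proof of their Theorem 1 amounts to our inequality (\ref{eq:key}), with their optimal multiplier equal to our $\lambda$. What we add is the observation that this one inequality, applied before any optimization, already proves the whole theorem.

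\section{Preliminaries on Logit Choice and the Core}\label{sec:prelim}

Let $N$ be a finite, non-empty set. In the MNL model, a traveler picks either an alternative $i\in N$, with deterministic utility $V_i$, or an outside option, with deterministic utility zero. Alternative $i$ is picked with probability $e^{V_i}/(1+\sum_{j\in N}e^{V_j})$.

A cooperative game $(N,v)$ assigns a worth $v(M)\in\mathbb{R}$ to each coalition $M\subseteq N$, with $v(\emptyset)=0$. A vector $y\in\mathbb{R}^N$ is efficient if $\sum_{i\in N}y_i=v(N)$, and stable if $\sum_{i\in M}y_i\geq v(M)$ for all $M\subseteq N$. The core $\mathscr{C}(N,v)$ consists of the vectors with both properties.

\section{Transport Choice situations}\label{sec:situations}

A TC situation is a tuple $\theta=(N,p,c,\alpha,\beta)$. Operator $i\in N$ has initial price $p_i$ and unit cost $c_i$, and its service has deterministic utility $\alpha_i-\beta x_i$ when sold at price $x_i$. We write $\Theta$ for the set of all such tuples with $p,c,\alpha\in\mathbb{R}^N$ and $\beta>0$.\footnote{\citet{SL} take the parameters to be non-negative. We need no sign condition on $p$, $c$ or $\alpha$. The condition $\beta>0$ is implicit in their rule, which divides by $\beta$.} At prices $x\in\mathbb{R}^N$, the market share of operator $i$ is
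\[
s_i(x)=\frac{e^{\alpha_i-\beta x_i}}{1+D(x)},\qquad\text{where } D(x)=\sum_{j\in N}e^{\alpha_j-\beta x_j},
\]
and its profit is $(x_i-c_i)s_i(x)$. The initial total share is $S=\sum_{i\in N}s_i(p)=D(p)/(1+D(p))$.

The collaborative prices $p^*$ of \citet{SL} add a common markup to the costs:
\[
p_i^*=c_i+m\quad\text{for all } i\in N,\qquad\text{where } m=\frac1\beta\ln\frac{D(c)}{D(p)}.
\]
We take this formula as a definition and do not assume that $p^*$ is optimal. It gives
\begin{equation}\label{eq:D}
D(p^*)=e^{-\beta m}D(c)=D(p),\qquad\text{and hence}\qquad \sum_{i\in N}s_i(p^*)=S.
\end{equation}

\begin{example}\label{ex:one}
We borrow the instance of \citet{SL} with $N=\{1,2,3\}$, $p=(6,8,15)$, $c=(8,4,1)$, $\alpha=(1,0.5,1.5)$ and $\beta=0.36$. Here $m\approx 5.980$. Moving from $p$ to $p^*$ changes the shares from about $(0.220,0.065,0.014)$ to about $(0.012,0.032,0.255)$, so operators 1 and 2 hand travelers to operator 3. $\hfill\diamond$
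\end{example}

\section{The Cooperative Transport Choice Game}\label{sec:game}

A coalition may change the prices of its members as long as their total share is preserved. The other operators stay at their initial prices.

\begin{definition}\label{def:game}
For $\theta\in\Theta$ and non-empty $M\subseteq N$, the set of feasible price vectors is
\[
X^M=\Big\{x\in\mathbb{R}^N \;\Big|\; x_j=p_j \text{ for all } j\in N\setminus M,\ \ \sum_{i\in M}s_i(x)=\sum_{i\in M}s_i(p)\Big\}.
\]
The TC game $(N,v^\theta)$ is given by $v^\theta(\emptyset)=0$ and
\[
v^\theta(M)=\sup_{x\in X^M}\ \sum_{i\in M}(x_i-c_i)s_i(x).
\]
\end{definition}

Every set $X^M$ contains $p$. This is the game of \citet{SL}, who write a maximum. We write a supremum so as not to presuppose that optimal prices exist. Theorem \ref{thm:values} shows that they do.

\section{The market share exchange rule}\label{sec:rule}

Under the MSE rule, an operator keeps its profit at $p^*$, pays $\phi$ per unit of share that it gains, and receives $\phi$ per unit that it loses:
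\[
MSE_i=(p_i^*-c_i)s_i(p^*)-\phi\big(s_i(p^*)-s_i(p)\big)\quad\text{for all } i\in N.
\]
The exchange price is defined through a benchmark in which every initial markup is $1/\beta$:
\begin{equation}\label{eq:phi}
\phi=\frac{v^\theta(N)-v^{\widehat\theta}(N)}{S},\qquad\text{where } \widehat\theta=(N,p,\widehat c,\alpha,\beta)\ \text{ and }\ \widehat c_i=p_i-\frac1\beta .
\end{equation}

\begin{theorem}[Schlicher and Lurkin]\label{thm:main}
For every $\theta\in\Theta$, we have $MSE\in\mathscr{C}(N,v^\theta)$.
\end{theorem}

The idea of the proof is as follows. Feasible prices $x$ leave the logit denominator unchanged, so $s_i(p^*)=s_i(x)e^{\beta(x_i-p_i^*)}$. With $\lambda=m-1/\beta$, the inequality $e^t\geq 1+t$ turns this into
\[
(x_i-c_i)s_i(x)\ \leq\ \frac{s_i(p^*)}{\beta}+\lambda s_i(x).
\]
When we sum over a coalition, the share constraint lets us replace $s_i(x)$ by $s_i(p)$ on the right. The vector with entries $s_i(p^*)/\beta+\lambda s_i(p)$ is therefore stable. It is efficient because equality holds at $x=p^*$, and it equals $MSE$ because (\ref{eq:phi}) evaluates to $\lambda$.

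\begin{example}
In Example \ref{ex:one} we have $\lambda\approx 3.202$. Table \ref{tab:mse} splits each payoff into the two terms above. Operator 1 is paid mostly for the share that it brings in, and operator 3 mostly for the share that it serves. $\hfill\diamond$
\end{example}

\begin{table}[h!]\centering
\begin{tabular}{cccc}\hline
$i$ & 1 & 2 & 3\\ \hline
$s_i(p^*)/\beta$ & 0.0345 & 0.0884 & 0.7073\\
$\lambda s_i(p)$ & 0.7039 & 0.2078 & 0.0454\\
$MSE_i$ & 0.7384 & 0.2962 & 0.7528\\ \hline
\end{tabular}
\caption{The two parts of the MSE payoffs (rounded)}\label{tab:mse}
\end{table}

\begin{remark}
The proof uses no more analysis than the statement contains. Since $s_i$ is strictly decreasing in $x_i$, we have $X^{\{i\}}=\{p\}$, and so
\[
MSE_i-v^\theta(\{i\})=\frac{s_i(p)}{\beta}\,\big(e^{t}-1-t\big)\qquad\text{with } t=\beta(p_i-p_i^*).
\]
Thus the core constraint of a single operator is itself the inequality $e^t\geq 1+t$ at this $t$.
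\end{remark}

The closed forms from which the original proof starts \citep[Theorems 1 and 2]{SL} are not assumed in our proof of Theorem \ref{thm:main}. They come out as a by-product. Write $D^M(x)=\sum_{i\in M}e^{\alpha_i-\beta x_i}$.

\begin{theorem}\label{thm:values}
Let $\theta\in\Theta$, let $M\subseteq N$ be non-empty, and put $m_M=\frac1\beta\ln\big(D^M(c)/D^M(p)\big)$. Then $v^\theta(M)=m_M\sum_{i\in M}s_i(p)$. This value is attained at exactly one point of $X^M$, at which each $i\in M$ charges $c_i+m_M$.
\end{theorem}

The proof repeats the estimate above with the coalition's own markup $m_M$ in place of $m$.

\section{An extension to operator-specific price sensitivities}\label{sec:ext}

Because our estimate concerns one operator at a time, it does not require a common price sensitivity. Suppose that service $i$ has deterministic utility $\alpha_i-\beta_ix_i$. Define $D$, $s_i$ and $X^M$ with these utilities, and let $(N,v)$ be the game that results from Definition \ref{def:game}.

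\begin{theorem}\label{thm:ext}
Let $p,c,\alpha\in\mathbb{R}^N$ and let $\beta_i>0$ for all $i\in N$. There is a unique $\lambda\in\mathbb{R}$ for which the prices $p_i^*=c_i+\lambda+1/\beta_i$ satisfy $D(p^*)=D(p)$. These prices are optimal for the grand coalition, and the vector $y$ given by
\[
y_i=(p_i^*-c_i)s_i(p^*)-\lambda\big(s_i(p^*)-s_i(p)\big)\quad\text{for all } i\in N
\]
belongs to $\mathscr{C}(N,v)$.
\end{theorem}

The only new element in the proof is that $\lambda$ comes from the intermediate value theorem. Note that the exchange price is now defined by the equation $D(p^*)=D(p)$ and not by (\ref{eq:phi}). When all $\beta_i$ are equal, the two definitions agree and $y=MSE$.

\section{Conclusions}\label{sec:concl}

The core property of the MSE rule in TC games rests on two facts. The share constraint freezes the logit denominator, and the exponential function lies above its tangent at zero. Together they bound the profit of every coalition at once, without solving any coalition's pricing problem, and they continue to do so for positive operator-specific price sensitivities. The first fact relies on there being a single denominator. With several traveler segments there is one denominator per segment, a constraint on the total share does not fix them all, and our argument does not apply.

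\begin{thebibliography}{99}

\bibitem[Ba\"iou et~al.(2022)]{BOS}
Ba\"iou, M., Oriolo, G., Stauffer, G., 2022. Horizontal collaboration in forestry: game theory models and algorithms for trading demands. arXiv:2211.04105.

\bibitem[Du et~al.(2026)]{Du}
Du, D., Fang, Q., Liu, B., Lu, T., Wu, C., 2026. Full characterization of core for nonlinear optimization games. arXiv:2601.13124.

\bibitem[Gallego and Wang(2014)]{GW}
Gallego, G., Wang, R., 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. Operations Research 62, 450--461.

\bibitem[Hanson and Martin(1996)]{HM}
Hanson, W., Martin, K., 1996. Optimizing multinomial logit profit functions. Management Science 42, 992--1003.

\bibitem[Kalai and Zemel(1982)]{KZ}
Kalai, E., Zemel, E., 1982. Generalized network problems yielding totally balanced games. Operations Research 30, 998--1008.

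\bibitem[Li and Huh(2011)]{LH}
Li, H., Huh, W.T., 2011. Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. Manufacturing \& Service Operations Management 13, 549--563.

\bibitem[Owen(1975)]{Owen}
Owen, G., 1975. On the core of linear production games. Mathematical Programming 9, 358--370.

\bibitem[Schlicher and Lurkin(2021)]{SL}
Schlicher, L., Lurkin, V., 2021. Stable allocations for choice-based collaborative price setting. arXiv:2109.03647. (Theorem numbers and comparisons refer to this version.)

\bibitem[Shapley and Shubik(1969)]{SS69}
Shapley, L.S., Shubik, M., 1969. On market games. Journal of Economic Theory 1, 9--25.

\bibitem[Shapley and Shubik(1975)]{SS75}
Shapley, L.S., Shubik, M., 1975. Competitive outcomes in the cores of market games. Paper P-5430, RAND Corporation, Santa Monica.

\bibitem[Westerink-Duijzer et~al.(2020)]{WSM}
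Westerink-Duijzer, L.E., Schlicher, L.P.J., Musegaas, M., 2020. Core allocations for cooperation problems in vaccination. Production and Operations Management 29, 1720--1737.

\bibitem[Zhang et~al.(2018)]{ZRT}
Zhang, H., Rusmevichientong, P., Topaloglu, H., 2018. Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. Operations Research 66, 1559--1570.

\end{thebibliography}

\section*{Appendix A}

The proofs below rely on none of the cited results. Recall that $e^t\geq 1+t$ for all $t\in\mathbb{R}$, with equality only at $t=0$. \bigskip

\noindent\underline{\textbf{Proof of Theorem \ref{thm:main}}} \bigskip

Put $\lambda=m-1/\beta$ and $y_i=s_i(p^*)/\beta+\lambda s_i(p)$ for all $i\in N$. \medskip

\noindent\textbf{Step 1. The vector $y$ is stable.} Let $M\subseteq N$ be non-empty and let $x\in X^M$. Then
\[
1-\sum_{i\in M}s_i(x)=\frac{1+\sum_{j\in N\setminus M}e^{\alpha_j-\beta p_j}}{1+D(x)}.
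\]
Neither the left-hand side nor the positive numerator changes when $x$ is replaced by $p$. Hence $D(x)=D(p)$, which equals $D(p^*)$ by (\ref{eq:D}). For each $i\in M$ we therefore have
\begin{equation}\label{eq:key}
s_i(p^*)=s_i(x)\,e^{\beta(x_i-p_i^*)}\ \geq\ s_i(x)\big(1+\beta(x_i-p_i^*)\big)=\beta\,(x_i-c_i-\lambda)\,s_i(x).
\end{equation}
Dividing by $\beta$, summing over $M$ and using $\sum_{i\in M}s_i(x)=\sum_{i\in M}s_i(p)$ gives
\begin{equation}\label{eq:sum}
\sum_{i\in M}(x_i-c_i)s_i(x)\ \leq\ \frac1\beta\sum_{i\in M}s_i(p^*)+\lambda\sum_{i\in M}s_i(p).
\end{equation}
The right-hand side is $\sum_{i\in M}y_i$, so $v^\theta(M)\leq\sum_{i\in M}y_i$. \medskip

\noindent\textbf{Step 2. The vector $y$ is efficient.} By (\ref{eq:D}), the vector $p^*$ lies in $X^N$ and earns the joint profit $mS=S/\beta+\lambda S=\sum_{i\in N}y_i$. With Step 1, this gives $v^\theta(N)=mS=\sum_{i\in N}y_i$. \medskip

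\noindent\textbf{Step 3. The vector $y$ equals $MSE$.} The situation $\widehat\theta\in\Theta$ has the same $D$ and $S$ as $\theta$, and its markup is $1/\beta$ because $D(\widehat c)=eD(p)$. Step 2 applied to $\widehat\theta$ thus gives $v^{\widehat\theta}(N)=S/\beta$. Hence $\phi=m-1/\beta=\lambda$, and $MSE_i=(m-\lambda)s_i(p^*)+\lambda s_i(p)=y_i$ for all $i\in N$. $\hfill\square$ \bigskip

\noindent\underline{\textbf{Proof of Theorem \ref{thm:values}}} \bigskip

Let $q_i=c_i+m_M$ for $i\in M$ and $q_j=p_j$ for $j\in N\setminus M$. Then $D^M(q)=e^{-\beta m_M}D^M(c)=D^M(p)$. It follows that $D(q)=D(p)$ and $q\in X^M$.

The derivation of (\ref{eq:key}) and (\ref{eq:sum}) used only two properties of $p^*$, namely $D(p^*)=D(p)$ and $p_i^*=c_i+\lambda+1/\beta$ for $i\in M$. Both inequalities therefore remain valid with $q$ in place of $p^*$ and $m_M-1/\beta$ in place of $\lambda$. For every $x\in X^M$, we obtain
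\[
\sum_{i\in M}(x_i-c_i)s_i(x)\ \leq\ \frac1\beta\sum_{i\in M}s_i(q)+\Big(m_M-\frac1\beta\Big)\sum_{i\in M}s_i(p)=m_M\sum_{i\in M}s_i(p).
\]
Since all shares are positive and $e^t=1+t$ only at $t=0$, equality holds if and only if $x_i=q_i$ for all $i\in M$, that is, if and only if $x=q$. $\hfill\square$ \bigskip

\noindent\underline{\textbf{Proof of Theorem \ref{thm:ext}}} \bigskip

As a function of $\lambda\in\mathbb{R}$, the quantity $D(p^*)=\sum_{i\in N}e^{\alpha_i-1-\beta_i(c_i+\lambda)}$ is continuous and decreases strictly from $\infty$ to $0$. It therefore equals $D(p)>0$ for exactly one $\lambda$. Fix this $\lambda$ and note that $y_i=s_i(p^*)/\beta_i+\lambda s_i(p)$.

Let $M\subseteq N$ be non-empty and let $x\in X^M$. The first display of Step 1 holds with $\beta_j$ in place of $\beta$, so again $D(x)=D(p)=D(p^*)$. For each $i\in M$, this yields
\[
s_i(p^*)=s_i(x)\,e^{\beta_i(x_i-p_i^*)}\ \geq\ s_i(x)\big(1+\beta_i(x_i-p_i^*)\big)=\beta_i\,(x_i-c_i-\lambda)\,s_i(x).
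\]
Dividing by $\beta_i$, summing over $M$ and using the share constraint gives $\sum_{i\in M}(x_i-c_i)s_i(x)\leq\sum_{i\in M}y_i$. Hence $y$ is stable.

Finally, $D(p^*)=D(p)$ implies $\sum_{i\in N}s_i(p^*)=\sum_{i\in N}s_i(p)$. So $p^*\in X^N$ and the exchange payments cancel, which gives
\[
\sum_{i\in N}y_i=\sum_{i\in N}(p_i^*-c_i)s_i(p^*)\ \leq\ v(N)\ \leq\ \sum_{i\in N}y_i .
\]
Thus $p^*$ is optimal and $y$ is efficient. $\hfill\square$

\end{document}
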